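# Consistency and Convergence Rates of Projection Pursuit Density Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Projection pursuit density estimation builds a multivariate density by repeatedly correcting one of its one-dimensional marginals. The method dates from 1984 and is an early form of boosting for generative models. Matching marginals only guarantees weak convergence, and a general consistency theorem for the fitted density has been missing. We prove one for histogram corrections, with no shrinkage, refitting or norm constraint. At the population level, the iteration converges in relative entropy whenever the initial relative entropy is finite, even if the directions are drawn at random. With $n$ observations and an explicit stopping rule, the estimator is strongly consistent under the same assumption. We then derive finite-sample rates. For log-densities given by sigmoidal networks, the exponent does not depend on the dimension $d$. For $\beta$-Hölder log-densities that depend on $s$ unknown linear coordinates, the error is $O((d\log n/n)^{2\beta/(2\beta+s)})$ when $s>10\beta+3$, which is minimax optimal in $n$ up to the logarithm.

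## 1 Introduction

Many generative models are trained in stages: one finds a statistic on which the model and the data disagree, then reweights the model to remove the disagreement [1, 2, 3]. An early method of this kind is the projection pursuit density estimator of Friedman, Stuetzle and Schroeder [4]. It starts from a simple density $g_0$, finds a direction $\theta$ in which the fit is poor, and multiplies the model by the ratio of the data marginal to the model marginal along $\theta$.

Each stage solves a univariate estimation problem, so the method can be expected to exploit low-dimensional structure in high-dimensional data. The same feature makes it hard to analyze. Two densities can have nearly equal marginals in every direction and still be nearly singular, and a long product of corrections could create exactly this kind of error.

Huber [5, Sections 12–16] proved that the population iteration converges weakly, obtained stronger convergence after Gaussian smoothing, and conjectured convergence in relative entropy under mild regularity conditions. Jones [6] settled the analogous conjecture for regression. Touboul [7] studied kernel-based versions under regularity assumptions, for a fixed number of stages or through iterated limits. Convergence rates for boosted density estimation rest on weak learning assumptions [3], while consistency of boosting is known for supervised problems [8, 9, 10]. To our knowledge, no general strong consistency theorem, and no rate of convergence to the true density, is known for the stagewise estimator. We provide both when the univariate corrections are histograms.

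We begin with the population iteration. It converges in relative entropy for every target at finite relative entropy from $g_0$, with bins of mass as small as $1/(k\log k)$ at stage $k$. The same proof gives Huber's conjecture for the unsmoothed iteration when its multipliers grow at most polynomially (Theorem 1). With a fixed number of bins, random directions suffice (Theorem 2).

We next turn to estimation. With a likelihood-ratio stopping rule, the estimator is strongly consistent in relative entropy (Theorem 3). For the usual Gaussian start, this covers every density with finite variance and entropy. We also bound its error in terms of how well the log-density is approximated by ridge functions (Theorem 4).

Finally, we apply this bound to two models. We obtain a dimension-free exponent for sigmoidal networks (Corollary 1), and the minimax exponent for Hölder classes of sufficiently large dimension (Corollary 2).

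## 2 Preliminaries and Technical Background

**Notations.** We identify a probability density $g$ on $\mathbb R^d$ with its measure and write $g_\theta$ for the density of $\langle\theta,X\rangle$ when $X\sim g$. The target is $f$, and $P_n$ is the empirical measure of $n$ independent draws from $f$. The relative entropy is $D(f\|g)=\int f\log(f/g)$. We set $\varphi(y)=y-1-\log y$, and note that

$$\varphi(e^{-\ell})\ge \tfrac13\min(\ell^2,|\ell|),\qquad \ell\in\mathbb R. \tag{1}$$

**Ridge partitions.** An *arc* is an interval of $\mathbb R$ or the complement of one. Thus the line is viewed as a circle, and the two tails may share a bin. A *cell* with direction $\theta\in\mathbb S^{d-1}$ is a set $\{x:\langle\theta,x\rangle\in I\}$, where $I$ is an arc. A *ridge partition* $\mathcal P$ is a finite partition of $\mathbb R^d$ into cells with a common direction. We write

$$D_{\mathcal P}(P\|Q)=\sum_{A\in\mathcal P}P(A)\log\frac{P(A)}{Q(A)}.$$

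**Relative entropy and weak convergence.** We use the bounds $\|p-q\|_1^2\le2D(p\|q)$ and $\int(\sqrt p-\sqrt q)^2\le D(p\|q)$. Relative entropy is jointly lower semicontinuous under weak convergence, and for bounded $F$,

$$\int F\,dp\le D(p\|q)+\log\int e^F dq; \tag{2}$$

see [11, Lemma 1.4.3]. We also use the Cramér–Wold theorem in the following form: weak convergence of the marginals along a dense set of directions implies weak convergence. Indeed, $d$ independent directions give tightness, and the characteristic function of any limit point is then determined on a dense set.

**Uniform deviations.** Let

$$\kappa_n=\frac{8(d+3)\log(2n+1)}{n},\qquad \mathcal E_n=\Big\{\big|\sqrt{P_n(A)}-\sqrt{f(A)}\big|\le\sqrt{\kappa_n}\ \text{ for every cell }A\Big\}.$$

For a class with shatter coefficient $S$, the Vapnik–Chervonenkis relative deviation inequalities [12, Theorem 5.1] state that each of

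$$\sup_A\frac{f(A)-P_n(A)}{\sqrt{f(A)}},\qquad \sup_A\frac{P_n(A)-f(A)}{\sqrt{P_n(A)}}$$

exceeds $\sqrt\kappa$ with probability at most $4S(2n)e^{-n\kappa/4}$. A cell is an intersection of two half-spaces or the complement of one, so $S(2n)\le2(2n+1)^{2d+2}$. It follows that $\mathbb P(\mathcal E_n)\ge1-n^{-2}$.

## 3 Projection Pursuit with Histogram Corrections

This section contains the general results. Their proofs are in Appendix A.

**Approximation properties.** Suppose first that $f$ is known and $D(f\|g_0)<\infty$. Consider iterations $g_{k+1}=g_kh_k$ of two kinds.

- An *exact* step chooses a direction $\theta$ and sets $h_k(x)=(f_\theta/g_{k,\theta})(\langle\theta,x\rangle)$, with $0/0=0$. Its *gain* is $D(f_\theta\|g_{k,\theta})$.
- A *binned* step chooses a ridge partition $\mathcal P$ and sets $h_k=f(A)/g_k(A)$ on each $A\in\mathcal P$. Its gain is $D_{\mathcal P}(f\|g_k)$.

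In both cases $D(f\|g_k)$ decreases by exactly the gain. An iteration is *greedy* if each gain is at least a fixed fraction $c\in(0,1]$ of the supremum over the available choices.

**Theorem 1.** *Let $D(f\|g_0)<\infty$. Then $D(f\|g_k)\to0$ in each of the following cases.*

*(i) The steps are binned, and step $k$ is greedy among the ridge partitions whose cells have $f$-mass at least $\mu_k$. Here $\mu_k\in(0,1/4]$ is nonincreasing and $1/\mu_k=O(k\log k)$.*

*(ii) The steps are exact and greedy among all directions, and $\sum_{j<k}\log\|h_j\|_\infty=O(k\log k)$.*

Part (i) requires no regularity of $f$ or $g_0$. The condition in (ii) holds if $\|h_k\|_\infty$ grows polynomially. Both parts adapt the idea of Jones [6] of examining times at which the gain is unusually small.

The search over directions can be dropped. Let $F_\theta$ be the distribution function of $f_\theta$, and fix $J\ge2$. Draw $\theta$ uniformly on the sphere. Independently, cut $\mathbb R/\mathbb Z$ at $J$ uniform points, conditioned on all pieces having length at least $1/(2J)$. The preimages of the pieces under $x\mapsto F_\theta(\langle\theta,x\rangle)$ form a *random ridge partition*.

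**Theorem 2.** *Let $D(f\|g_0)<\infty$. If binned steps are taken along independent random ridge partitions, then $D(f\|g_k)\to0$ almost surely.*

The final iterate now depends on partitions that are never inspected again. We handle this dependence by a change of measure, as in PAC-Bayesian bounds for martingales [13].

**Statistical properties.** The estimator uses a nonempty set of directions $\Theta\subset\mathbb S^{d-1}$, an integer $J\ge3$, and a threshold $\tau$ with

$$150J\kappa_n\le\tau\le J^{-2}. \tag{3}$$

Let $\mathcal D$ be the set of ridge partitions with direction in $\Theta$ and at most $J$ cells, each of empirical mass at least $J^{-2}$.

**Definition 1.** For $k=0,1,\dots$, choose $\mathcal P_k\in\mathcal D$ such that

$$D_{\mathcal P_k}(P_n\|g_k)\ge\sup_{\mathcal P\in\mathcal D}D_{\mathcal P}(P_n\|g_k)-\tau .$$

If $D_{\mathcal P_k}(P_n\|g_k)\le\tau$, stop and return $\hat f_n=g_k$. Otherwise set $g_{k+1}=g_kP_n(A)/g_k(A)$ on each $A\in\mathcal P_k$.

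This is the procedure of [4] with piecewise constant corrections and an explicit stopping rule. The model masses $g_k(A)$ are treated as known, since computing them requires no further data. On $\mathcal E_n$, if $D(f\|g_0)<\infty$, the procedure is well def~ined and takes at most $3D(f\|g_0)/\tau$ steps (Lemma 1). Whenever it is not well defined or does not stop, we return $g_0$.

**Theorem 3.** *Let the sets $\Theta_n$ increase to a dense subset of the sphere. Let $(J_n,\tau_n)$ satisfy (3) for large $n$, with $J_n^2\tau_n\to0$. Assume that either*

*(i) $g_0$ is fixed and $D(f\|g_0)<\infty$, or*

*(ii) $g_0$ is the Gaussian with the sample mean and covariance, and $\int(\|x\|^2+|\log f|)f<\infty$.*

*Then $D(f\|\hat f_n)\to0$ almost surely, and hence $\|\hat f_n-f\|_1\to0$ almost surely.*

Any $3\le J_n=o((n/\log n)^{1/3})$ is allowed. The set $\Theta_n$ can be the whole sphere, or the first $n$ terms of a sequence of independent uniform directions.

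Rates require a measure of complexity. A *ridge step function* $\alpha$ is a function of $\langle\theta,x\rangle$, with $\theta\in\Theta$, that takes constant values $\alpha_i$ on at most $J$ intervals partitioning $\mathbb R$. Set

$$|\alpha|_J=\|\alpha\|_{L^2(f)}+J^{-1}\sum_i|\alpha_i|.$$

**Definition 2.** The quantity $\|\psi\|_J$ is the infimum of $\int|\alpha^z|_J\,\nu(dz)$ over representations $\psi=\text{const}+\int\alpha^z\,\nu(dz)$. Here $\nu$ is a positive measure, $(\alpha^z)$ is a measurable family of ridge step functions, and $\int\|\alpha^z\|_\infty\nu(dz)<\infty$.

**Theorem 4.** *Assume (3). Let $r>4$, $B\ge J$, $\varepsilon_*\ge(B\sqrt\tau)^{1/(2+r)}$ and $D(f\|g_0)\le\bar D$. Suppose that for every $\varepsilon\in[\varepsilon_*,1]$ there is $\psi$ such that*

$$|\log(f/g_0)-\psi|\le\varepsilon\quad g_0\text{-a.e.},\qquad \|\psi\|_J\le B\varepsilon^{-r}.$$

*Then on $\mathcal E_n$, and so with probability at least $1-n^{-2}$,*

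$$D(f\|\hat f_n)\le C(r,\bar D)\,\varepsilon_*^2 .$$

The proof tracks the accumulated size of the corrections, as DeVore and Temlyakov [14] did for matching pursuit in Hilbert space. We change the approximant $\psi$ as the error decreases, which is what yields the minimax exponent below. No upper or lower bound on the fitted densities is assumed.

## 4 Applications

In this section $\Theta=\mathbb S^{d-1}$ and $\tau=150J\kappa_n$. The proofs are in Appendix B.

We first consider the product models for which projection pursuit was designed.

**Corollary 1.** *Suppose that $f(x)\propto g_0(x)\exp\big(\sum_iu_i(\langle\theta_i,x\rangle)\big)$, where the total variations of the functions $u_i$ sum to at most $V$. Take $J=3$ and assume $\kappa_n\le1/4050$. For every $\rho\in(0,1/6)$, with probability at least $1-n^{-2}$,*

$$D(f\|\hat f_n)\le C(V,\rho)\,\kappa_n^{\rho}.$$

This covers two-layer sigmoidal networks with $\ell^1$-bounded outer weights, of any width and with arbitrary inner weights. The estimator does not need to know $V$.

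We next consider smooth perturbations of $g_0$ that act on an unknown subspace.

**Corollary 2.** *Suppose that all one-dimensional marginal densities of $g_0$ are bounded by $L$, and that $f(x)\propto g_0(x)e^{u(Ux)}$. Here $U\in\mathbb R^{s\times d}$ satisfies $UU^\top=I_s$, and $u$ is supported in the unit ball of $\mathbb R^s$ with Hölder norm $\|u\|_{C^\beta}\le L$. Fix a real number $s'\ge s$ with $s'>10\beta+3$, and take*

$$J=\big\lceil4\kappa_n^{-1/(2\beta+s')}\big\rceil+3 .$$

*There are constants $c,C>0$, depending only on $(\beta,s,s',L)$, such that if $\kappa_n\le c$, then with probability at least $1-n^{-2}$,*

$$D(f\|\hat f_n)\le C\,\kappa_n^{2\beta/(2\beta+s')}.$$

When $s>10\beta+3$, we can take $s'=s$. For standard Gaussian $g_0$, the classical bump construction [15, Chapter 2] gives the lower bound $n^{-2\beta/(2\beta+s)}$ even when $U$ is known. The exponent is therefore optimal, and the ambient dimension enters only through $\kappa_n\asymp d\log n/n$.

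For $s=d>10\beta+3$, Pinsker's inequality gives the $L^1$ rate $n^{-\beta/(2\beta+d)}$, up to a logarithm. For comparison, minimum-distance estimation with half-space discriminators is known to achieve $n^{-\beta/(2\beta+d+1)}$ over Sobolev classes [16]. In our argument, the missing unit of dimension is recovered by letting the number of bins grow.

## 5 Conclusion

We proved that projection pursuit with histogram corrections estimates every density at finite relative entropy from its starting point. It also attains the minimax exponent on high-dimensional Hölder classes, although each stage uses only a univariate histogram.

Our results have three limits. For the unsmoothed iteration, we prove Huber's conjecture only under the growth condition of Theorem 1(ii). We do not claim that the exponent $1/6$ or the threshold $10\beta+3$ is sharp; matching pursuit has a limiting exponent even in Hilbert space [17]. Finally, the rates assume that the search in Definition 1 is carried out, and we do not bound its cost.

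## References

[1] S. C. Zhu, Y. N. Wu and D. Mumford. Minimax entropy principle and its application to texture modeling. *Neural Computation*, 9, 1997.

[2] A. Grover and S. Ermon. Boosted generative models. *AAAI*, 2018.

[3] Z. Cranko and R. Nock. Boosted density estimation remastered. *ICML*, 2019.

[4] J. H. Friedman, W. Stuetzle and A. Schroeder. Projection pursuit density estimation. *Journal of the American Statistical Association*, 79:599–608, 1984.

[5] P. J. Huber. Projection pursuit. *Annals of Statistics*, 13:435–475, 1985.

[6] L. K. Jones. On a conjecture of Huber concerning the convergence of projection pursuit regression. *Annals of Statistics*, 15:880–882, 1987.

[7] J. Touboul. Projection pursuit through relative entropy minimization. arXiv:1008.2471, 2010.

[8] T. Zhang and B. Yu. Boosting with early stopping: convergence and consistency. *Annals of Statistics*, 33, 2005.

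[9] P. Bühlmann. Boosting for high-dimensional linear models. *Annals of Statistics*, 34, 2006.

[10] P. L. Bartlett and M. Traskin. AdaBoost is consistent. *Journal of Machine Learning Research*, 8, 2007.

[11] P. Dupuis and R. S. Ellis. *A Weak Convergence Approach to the Theory of Large Deviations*. Wiley, 1997.

[12] S. Boucheron, O. Bousquet and G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics*, 9, 2005.

[13] Y. Seldin, F. Laviolette, N. Cesa-Bianchi, J. Shawe-Taylor and P. Auer. PAC-Bayesian inequalities for martingales. *IEEE Transactions on Information Theory*, 58, 2012.

[14] R. A. DeVore and V. N. Temlyakov. Some remarks on greedy algorithms. *Advances in Computational Mathematics*, 5, 1996.

[15] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[16] P. R. Gerber, T. Jiang, Y. Polyanskiy and R. Sun. Density estimation using the perceptron. *Journal of Machine Learning Research*, 2025.

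[17] J. M. Klusowski and J. W. Siegel. Sharp convergence rates for matching pursuit. arXiv preprint, 2023.

[18] K. Nadjahi, A. Durmus, L. Chizat, S. Kolouri, S. Shahrampour and U. Şimşekli. Statistical and topological properties of sliced probability divergences. *NeurIPS*, 2020.

[19] N. Bonnotte. *Unidimensional and Evolution Methods for Optimal Transportation*. PhD thesis, Université Paris-Sud, 2013.

[20] D. W. Scott. Averaged shifted histograms: effective nonparametric density estimators in several dimensions. *Annals of Statistics*, 13, 1985.

## A Postponed proofs for Section 3

Throughout, $D_k=D(f\|g_k)$, and $\ell_k$ is the logarithm of the multiplier at step $k$.

### A.1 Proof of Theorem 1

Let $\delta_k=D_k-D_{k+1}=\int\ell_k\,df$. Then $\sum_k\delta_k\le D_0$.

*Weak convergence.* In case (ii), Pinsker's inequality gives $\|f_\theta-g_{k,\theta}\|_1\le\sqrt{2\delta_k/c}\to0$ for every $\theta$. In case (i), it gives $g_k(A)\to f(A)$ for every cell with $f(A)\in[1/4,3/4]$. A half-space of mass at most $1/2$ is a difference of two such cells, obtained by adjoining an adjacent cell of mass $1/4$. In both cases all marginals converge weakly, so $g_k\to f$ weakly.

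*Size of the multipliers.* Let $M_j=\log\|h_j\|_\infty\ge0$. Since $\int e^{-\ell_j}df\le1$,

$$\int\varphi(e^{-\ell_j})\,df\le\delta_j. \tag{4}$$

In case (i), the inequality $\ell\le1+\varphi(e^{-\ell})$ gives $M_j\le1+\delta_j/\mu_j$, so $\sum_{j<k}M_j\le k+D_0/\mu_k$. Thus $\sum_{j<k}(1+M_j)=O(k\log k)$ in both cases.

*Comparison of two iterates.* Fix $j<k$. Let $p$ and $q$ be the densities, under $f$ and $g_k$, of the projection or cell index used at step $j$. That choice is still available at step $k$, so

$$\int(\sqrt p-\sqrt q)^2\le D(p\|q)\le\delta_k/c .$$

Moreover, $q=0$ where $p=0$, because $h_j$ vanishes there. Where $p>0$ we claim that

$$(q-p)\ell_j\le9p\,\varphi(e^{-\ell_j})+(2+4M_j)(\sqrt q-\sqrt p)^2. \tag{5}$$

There are three cases.

- If $q\le4p$ and $|\ell_j|\le1$, the left side is at most $3\sqrt p\,|\ell_j|\,|\sqrt q-\sqrt p|\le\frac32p\ell_j^2+\frac32(\sqrt q-\sqrt p)^2$.
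- If $q\le4p$ and $|\ell_j|>1$, it is at most $3p|\ell_j|$.
- If $q>4p$, it is at most $qM_j\le4M_j(\sqrt q-\sqrt p)^2$.

Together with (1), these prove (5). Integrate (5), use (4), and sum over $m\le j<k$:

$$D(g_k\|g_m)=\sum_{j=m}^{k-1}\int\ell_j\,dg_k\le10\sum_{j\ge m}\delta_j+O(\delta_k\,k\log k).$$

Since $\sum1/(k\log k)$ diverges, the last term tends to zero along a subsequence. Lower semicontinuity then gives $D_m\le10\sum_{j\ge m}\delta_j$, which tends to zero. ∎

### A.2 Proof of Theorem 2

Let $z$ index the random partition, with law $\pi$, and let $z_k$ be the draw at step $k$. Let $\delta_k(z)$ be the gain of $z$ at $g_k$, and set $\bar\delta_k=\int\delta_k\,d\pi$. We have $\sum_k\delta_k(z_k)\le D_0$. Taking expectations shows that $\sum_k\bar\delta_k<\infty$ almost surely.

*Weak convergence along good times.* We pass to almost everywhere convergence in the direction, as in the proof of [18, Theorem 1]. Choose a subsequence along which $k\bar\delta_k\to0$ and $\delta_k(z)\to0$ for $\pi$-almost every $z$.

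For almost every $\theta$, consider a weak limit point, along this subsequence, of the law of $F_\theta(\langle\theta,x\rangle)$ modulo one under $g_k$. It assigns its length to almost every arc of length in $(1/(2J),1/J)$. Taking differences of nested arcs shows that it is uniform. Hence $g_{k,\theta}\to f_\theta$ weakly for almost every $\theta$, and $g_k\to f$ weakly along the subsequence.

*Bounded increments.* Let $\ell_{j,z}$ be the log-multiplier of $z$ at $g_j$ if $\delta_j(z)\le1/(6J)$, and zero otherwise. By (1) and (4),

$$\|\ell_{j,z}\|_\infty^2\le\min\big(1,6J\delta_j(z)\big).$$

The realized gains are summable, so $\ell_j=\ell_{j,z_j}$ for all $j$ beyond a finite random index $m_0$. For $|\ell|\le1$ we have $e^{2\ell}-1\le2\ell+5\ell^2$. Pinsker's inequality therefore gives

$$\begin{aligned}\int(e^{2\ell_{j,z}}-1)\,dg_k&\le2\delta_j(z)+2\|\ell_{j,z}\|_\infty\sqrt{2\delta_k(z)}+5\|\ell_{j,z}\|_\infty^2\\&\le C_J\big(\delta_j(z)+\delta_k(z)\big).\end{aligned} \tag{6}$$

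*Change of measure.* Define

$$N_j(x)=\int e^{2\ell_{j,z}(x)}\pi(dz),\qquad W_{m,k}=\int\prod_{j=m}^{k-1}\frac{e^{2\ell_{j,z_j}}}{N_j}\,dg_m .$$

For each fixed $m$, $(W_{m,k})_{k\ge m}$ is a nonnegative martingale of mean one. It converges almost surely to a limit $W_m$ with $\mathbb EW_m\le1$.

On the event $\{m\ge m_0\}$, apply (2) with $p=g_k$, $q=g_m$ and $F=2\log(g_k/g_m)-\sum_{j=m}^{k-1}\log N_j$. Using $\log N_j\le N_j-1$ and (6), we obtain

$$D(g_k\|g_m)\le\log W_{m,k}+C_J\sum_{j\ge m}\bar\delta_j+C_Jk\bar\delta_k .$$

Passing to the limit along the subsequence gives $D_m\le\log W_m+C_J\sum_{j\ge m}\bar\delta_j$. Hence $D_\infty=\lim_mD_m$ satisfies $e^{D_\infty}\le\liminf_mW_m$. By Fatou's lemma, $\mathbb Ee^{D_\infty}\le1$. Since $D_\infty\ge0$, it vanishes almost surely. ∎

### A.3 Two lemmas on the estimator

From now on we work on $\mathcal E_n$, assume (3), and suppose $D_0<\infty$. The arguments are deterministic on this event, so $g_0$ may depend on the data. Set $t=\sqrt\tau$, so that $Jt\le1$, and define

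$$a_k=\sqrt{2D_{\mathcal P_k}(f\|g_k)},\qquad w_k=a_k+80(t+Ja_k^2),\qquad S_k=\sum_{j<k}w_j,$$

$$\chi(g)=\sup_{\mathcal P\in\mathcal D}\Big(\sum_{A\in\mathcal P}\frac{(g(A)-f(A))^2}{f(A)}\Big)^{1/2}.$$

**Lemma 1.** *The procedure stops at an index $K\le3D_0/\tau$, and the following hold.*

*(a) For $k<K$, we have $a_k\ge t$, $\;w_k\le81a_k+80Ja_k^2$, and*

$$D_k-D_{k+1}\ge a_k^2/2-t^2/25\ge a_k^2/3 .$$

*(b) $w_K\le803t$.*

*(c) For $k\le K$, we have $\chi(g_k)\le w_k$ and $\big|\int\log(g_k/g_0)\,d(g_k-f)\big|\le w_kS_k$.*

*Proof.* Fix $\mathcal P\in\mathcal D$. In this proof, a ratio such as $g/f$ denotes the function equal to $g(A)/f(A)$ on $A\in\mathcal P$, and $\|\cdot\|$ is the norm of $L^2(f)$.

By (3), $\sqrt{\kappa_n}\le1/(20J)$. Hence $|\sqrt{f(A)/P_n(A)}-1|\le1/20$ and $f(A)\ge0.9J^{-2}$ for $A\in\mathcal P$. Therefore

$$\sum_{A\in\mathcal P}\frac{(P_n(A)-f(A))^2}{\min(P_n(A),f(A))}\le6J\kappa_n\le\frac{t^2}{25}.$$

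It follows that

$$D_{\mathcal P}(P_n\|f),\ D_{\mathcal P}(f\|P_n)\le\frac{t^2}{25},\qquad\Big\|\frac{P_n}f-1\Big\|\le\frac t5,\qquad\Big\|\log\frac{P_n}f\Big\|\le t. \tag{7}$$

Next, $\max(|y-1|,|\log y|)\le\sqrt{2\varphi(y)}+\varphi(y)$ for $y>0$. This holds because the two quantities differ by $\varphi(y)$, and the square of the smaller one is at most $2\varphi(y)$. Let $D(f\|g)<\infty$ and $a^2=2D_{\mathcal P}(f\|g)$. Then $\int\varphi(g/f)\,df=a^2/2$, and the lower bound on $f(A)$ gives $\|\varphi(g/f)\|\le Ja^2$. Thus

$$\max\big(\|g/f-1\|,\|\log(g/f)\|\big)\le a+Ja^2. \tag{8}$$

Let $\hat a^2=2D_{\mathcal P}(P_n\|g)$. We have the identity

$$D_{\mathcal P}(P_n\|g)-D_{\mathcal P}(f\|g)=D_{\mathcal P}(P_n\|f)+\sum_A(P_n-f)(A)\log\frac{f(A)}{g(A)}.$$

With (7), (8) and the Cauchy–Schwarz inequality, it yields

$$|\hat a^2-a^2|\le\tfrac2{25}t^2+\tfrac25t(a+Ja^2). \tag{9}$$

Since $a^2\le2D(f\|g)$, the supremum in Definition 1 is finite whenever $D_k<\infty$, and the update is defined.

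(a) If $a_k<t$, then (9) gives $\hat a_k^2<2t^2$, and the procedure stops. So every executed step has $a_k\ge t$, which gives the bound on $w_k$. By (7),

$$D_k-D_{k+1}=D_{\mathcal P_k}(f\|g_k)-D_{\mathcal P_k}(f\|P_n)\ge a_k^2/2-t^2/25\ge a_k^2/3.$$

The last expression is at least $\tau/3$, which proves the bound on $K$.

(b) At the stopping index, $\hat a_K^2\le2t^2$. By (9), $0.6a_K^2\le2.08t^2+0.4ta_K$. Hence $a_K\le3t$ and $w_K\le803t$.

(c) Write $a=a_k$, and let $b^2=2D_{\mathcal P}(f\|g_k)$ for any $\mathcal P\in\mathcal D$. The selection rule and (9) give

$$b^2-a^2\le2.16t^2+0.4t(a+b)+0.4Jt(a^2+b^2).$$

If $b\le\max(a,t)$, then $b+Jb^2\le w_k$ directly. Otherwise, dividing by $a+b$ gives $b\le a+3t+0.4Jtb$. Then $b\le2a+5t$, and

$$b+Jb^2\le a+3t+1.4Jb^2\le a+73t+12Ja^2\le w_k .$$

By (8), $\chi(g_k)\le w_k$. By (7) and (8), $\|\ell_j\|\le a_j+Ja_j^2+t\le w_j$. Since $\ell_j$ is constant on the cells of $\mathcal P_j\in\mathcal D$, the Cauchy–Schwarz inequality gives $|\int\ell_j\,d(g_k-f)|\le w_jw_k$. Summing over $j<k$ proves the claim. ∎

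The next lemma shows that $\chi$ also controls bins that are too light to appear in $\mathcal D$.

**Lemma 2.** *For every density $g$ and every $\psi$ with $\|\psi\|_J<\infty$,*

$$\Big|\int\psi\,d(g-f)\Big|\le4\|\psi\|_J\,\chi(g).$$

*Proof.* By Fubini's theorem, it suffices to treat one ridge step function $\alpha$, with direction $\theta$ and intervals $I_i$. Identify arcs with their cells, and write $e(I)=g(I)-f(I)$. Call an arc *heavy* if $f(I)\ge2/J^2$, and *light* otherwise. On $\mathcal E_n$, heavy arcs have empirical mass at least $J^{-2}$.

Given a light arc $I$, choose an adjacent arc $I'$ of mass exactly $2/J^2$. The arcs $I'$ and $I\cup I'$ are heavy, and so are their complements, because $J\ge3$. Hence

$$|e(I)|\le|e(I\cup I')|+|e(I')|\le(2+\sqrt2)\chi(g)/J\le4\chi(g)/J. \tag{10}$$

At least one $I_i$ is heavy. In the cyclic order, merge each maximal run of light intervals into one arc. If that arc is still light, attach it to the preceding heavy interval. The resulting partition belongs to $\mathcal D$. Each heavy $I_i$ lies in its own cell $A_i$, with $f(A_i)\le2f(I_i)$, and $A_i\setminus I_i$ is a light arc. By (10) and the Cauchy–Schwarz inequality,

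$$\Big|\sum_i\alpha_ie(I_i)\Big|\le\sum_{i\text{ heavy}}|\alpha_i||e(A_i)|+\frac{4\chi(g)}J\sum_i|\alpha_i|\le4|\alpha|_J\,\chi(g).\qquad∎$$

### A.4 Proof of Theorem 3

By the Borel–Cantelli lemma, almost surely $\mathcal E_n$ holds for all large $n$. In case (i), let $g_*=g_0$. In case (ii), let $g_*$ be the Gaussian with the mean and covariance of $f$. In both cases, almost surely, the starting density converges weakly to $g_*$ and $D_0\to D(f\|g_*)<\infty$. Fix an outcome with these properties, and let $\bar D$ bound $D_0$ for large $n$.

Set $R_k=J+\sum_{j<k}a_j$. By Lemma 1(a),

$$\sum_{k<K}a_k^2\le3\bar D,\qquad S_k\le(81+240\bar D)R_k .$$

We claim that $\min_{k\le K}w_kR_k\to0$ as $n\to\infty$. Fix $\eta\in(0,1)$.

If $a_kR_k\le\eta$ for some $k<K$, then $Ja_k\le1$, so $w_kR_k\le161\eta$. Otherwise,

$$3\bar D\ge\eta\sum_{k<K}\frac{a_k}{R_k}\ge\eta\log\frac{R_K}J .$$

Lemma 1(b) then gives $w_KR_K\le803Jt\,e^{3\bar D/\eta}$, which tends to zero because $Jt\to0$. Since $\eta$ is arbitrary, the claim follows.

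Let $k=k(n)$ attain the minimum. Then $w_k\to0$ and $w_kS_k\to0$. Apply Lemma 2 to indicators of half-spaces. It shows that $g_{k,\theta}\to f_\theta$ weakly for every $\theta\in\bigcup_n\Theta_n$, and hence $g_k\to f$ weakly.

Since $\int\log(g_k/g_0)\,df=D_0-D_k$, Lemma 1(c) gives

$$D_k\le D_0-D(g_k\|g_0)+w_kS_k .$$

By joint lower semicontinuity, $\liminf_nD(g_k\|g_0)\ge D(f\|g_*)=\lim_nD_0$. Thus $D_k\to0$. Finally, $D(f\|\hat f_n)=D_K\le D_k$. ∎

### A.5 Proof of Theorem 4

We may assume $\bar D\ge1$. Fix $\eta\in(0,\bar D^{-1/2}]$ with $(1-8\eta)r\ge4$. We will choose constants $A_1\ge4\eta^{-r-1}$ and then $A_2\ge\eta^{-2}$, both depending only on $r$ and $\bar D$.

Suppose, for a contradiction, that $D_K\ge A_2\varepsilon_*^2$. Then $D_k\ge A_2\varepsilon_*^2$ for all $k\le K$. Set $Z_k=BD_k^{-r/2}$. The assumption on $\varepsilon_*$ gives

$$t\le\frac{\varepsilon_*^{2+r}}B\le\frac{D_k}{A_2Z_k}. \tag{11}$$

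*A lower bound on $w_k$.* Take the approximant associated with $\varepsilon=\eta\sqrt{D_k}\in[\varepsilon_*,1]$. Its existence implies that $\log(f/g_0)$ is bounded $g_0$-almost everywhere. By Pinsker's inequality and Lemmas 1(c) and 2,

$$\begin{aligned}D_k\le D_k+D(g_k\|f)&=\int\log\frac f{g_0}\,d(f-g_k)+\int\log\frac{g_k}{g_0}\,d(g_k-f)\\&\le\varepsilon\sqrt{2D_k}+4B\varepsilon^{-r}w_k+w_kS_k .\end{aligned}$$

Hence $(1-2\eta)D_k\le w_k(S_k+4\eta^{-r}Z_k)$. It follows that

$$S_k\le A_1Z_k\quad\Longrightarrow\quad w_k\ge(1-3\eta)\frac{D_k}{A_1Z_k}\ \ \text{ and }\ \ t\le\frac{\eta w_k}{1000}. \tag{12}$$

The second conclusion follows from the first and (11), once $A_2$ is large enough in terms of $A_1$ and $\eta$.

*The accumulated corrections.* We show by induction that $S_k\le A_1Z_k$ for all $k\le K$. This holds for $k=0$. Assume it for some $k<K$, and write $\Delta=D_k-D_{k+1}$. By convexity,

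$$Z_{k+1}-Z_k\ge\frac r2\,\frac{Z_k}{D_k}\,\Delta. \tag{13}$$

It suffices to prove that $w_k\le A_1(Z_{k+1}-Z_k)$.

Suppose first that $80Ja_k>\eta$. Lemma 1(a) gives $w_k\le C\eta^{-1}J\Delta$ for an absolute constant $C$. Moreover, $Z_k/D_k\ge J\bar D^{-1-r/2}$, since $B\ge J$. The required inequality follows from (13) if $A_1\ge C\eta^{-1}\bar D^{1+r/2}$, which fixes our choice of $A_1$.

Suppose next that $80Ja_k\le\eta$. By the definition of $w_k$ and (12), $w_k\le(1+\eta)a_k+\eta w_k$, so $a_k\ge(1-2\eta)w_k$. Lemma 1(a) and (12) then give $\Delta\ge(1-5\eta)w_k^2/2$. By (12) and (13),

$$A_1(Z_{k+1}-Z_k)\ge\frac r2(1-3\eta)\frac{\Delta}{w_k}\ge\frac r4(1-8\eta)w_k\ge w_k .$$

This completes the induction.

We may now apply (12) at $k=K$. It gives $w_K\ge1000t$, which contradicts Lemma 1(b). Therefore $D_K<A_2\varepsilon_*^2$. ∎

## B Postponed proofs for Section 4

### B.1 Proof of Corollary 1

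The indicator $\alpha$ of a half-space satisfies $|\alpha|_J\le2$. A function $v$ of bounded variation on $\mathbb R$ is, up to a constant and a null set, a mixture of signed half-line indicators of total weight at most $\mathrm{TV}(v)$. Hence

$$\|v(\langle\theta,\cdot\rangle)\|_J\le2\,\mathrm{TV}(v). \tag{14}$$

Thus $\|\log(f/g_0)\|_3\le2V$. The oscillation of $\log(f/g_0)$ is at most $V$, so $D_0\le V$. Apply Theorem 4 with $B=\max(3,2V)$, $r=1/\rho-2>4$ and $\varepsilon_*=(B\sqrt\tau)^\rho$. ∎

### B.2 Proof of Corollary 2

In this proof, constants depend only on $(\beta,s,s',L)$. We have $D_0\le2L$, and the marginal densities of $f$ are bounded by $Le^{2L}$. Let $\lambda_*=\kappa_n^{-1/(2\beta+s')}$.

We show that for each $\lambda\in[1,\lambda_*]$ there is a function $u_\lambda$ with

$$\|u-u_\lambda\|_\infty\le C_1\lambda^{-\beta},\qquad\|u_\lambda(U\,\cdot)\|_J\le C\lambda^{(s'-1)/2-\beta}. \tag{15}$$

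We mollify $u$ and write its Fourier integral in polar coordinates, a technique used to compare sliced and unsliced distances in [19, Chapter 5] and [18, Theorem 3]. We then represent each ridge component as an average of shifted histograms, in the sense of [20].

*Ridge decomposition.* Fix an even smooth function $\omega$, supported in $[-1,1]$ and equal to one near zero. Set $\hat u_\lambda(\zeta)=\hat u(\zeta)\omega(|\zeta|/\lambda)$. The mollifier is a Schwartz function whose moments of positive order vanish. Taylor's formula therefore gives the first bound in (15), and we may take $C_1\ge1$. Since $u$ has compact support, the same estimate holds in $L^2$, and so

$$\int_{|\zeta|>R}|\hat u|^2\le CR^{-2\beta},\qquad R\ge1. \tag{16}$$

Let $q_\lambda=\lambda\mathbf 1_{[-1/(2\lambda),1/(2\lambda))}$. Its Fourier transform is at least $0.9$ on $[-\lambda,\lambda]$. For $\theta\in\mathbb S^{s-1}$, define a real function $b_\theta$ by

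$$\hat b_\theta(\xi)=c_s|\xi|^{s-1}\hat u(\xi\theta)\,\frac{\omega(\xi/\lambda)}{\hat q_\lambda(\xi)} .$$

Let $\sigma$ be the uniform law on $\mathbb S^{s-1}$. For the appropriate constant $c_s$, Fourier inversion gives

$$u_\lambda(y)=\int(b_\theta*q_\lambda)(\langle\theta,y\rangle)\,\sigma(d\theta).$$

By Plancherel's theorem, (16) and a dyadic decomposition,

$$\int\|b_\theta\|_2^2\,\sigma(d\theta)\le C\int_{|\zeta|\le\lambda}|\zeta|^{s-1}|\hat u(\zeta)|^2d\zeta\le C\lambda^{s'-1-2\beta}. \tag{17}$$

The last step uses $s'\ge s$ and $s'-1>2\beta$. Split $b_\theta=b_\theta^{\rm in}+b_\theta^{\rm out}$, where $b_\theta^{\rm in}=b_\theta\mathbf 1_{[-2,2]}$.

*The outer part.* We can write $b_\theta=u_\theta*k_\lambda$. Here $u_\theta$ is the image of the signed measure $u(y)\,dy$ under $\langle\theta,\cdot\rangle$, which is supported in $[-1,1]$ and has total mass at most $\|u\|_1$ in absolute value. The kernel is $k_\lambda(v)=\lambda^sk_1(\lambda v)$, where $\hat k_1$ is $|\xi|^{s-1}$ times a smooth compactly supported function.

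The $s$-th derivative of $\hat k_1$ and the $(s+1)$-th derivative of $\xi\hat k_1$ are finite measures. Therefore, uniformly in $\lambda$,

$$|k_\lambda(v)|\le C|v|^{-s},\qquad|k_\lambda'(v)|\le C|v|^{-s-1}.$$

It follows that $\mathrm{TV}(b_\theta^{\rm out}*q_\lambda)\le\mathrm{TV}(b_\theta^{\rm out})\le C$. By (14), the outer parts contribute at most $C$ to $\|u_\lambda(U\,\cdot)\|_J$.

*The inner part.* For a shift $z$ uniform on $[0,1/\lambda)$, set $v_i=z+i/\lambda$ and

$$\alpha^{\theta,z}(x)=\lambda^{-1}\sum_{i\in\mathbb Z}b_\theta^{\rm in}(v_i)\,q_\lambda\big(\langle U^\top\theta,x\rangle-v_i\big).$$

This is a ridge step function with at most $4\lambda+3\le J$ pieces. Its average over $z$ is $(b_\theta^{\rm in}*q_\lambda)(\langle\theta,Ux\rangle)$. The bound on the marginals of $f$ and the Cauchy–Schwarz inequality give

$$|\alpha^{\theta,z}|_J^2\le C\lambda^{-1}\sum_ib_\theta^{\rm in}(v_i)^2 .$$

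The right side averages over $z$ to $C\|b_\theta^{\rm in}\|_2^2$. Averaging over $\theta$ and using (17) proves (15).

*Conclusion.* Let $r=(s'-3)/(2\beta)-1$, so that $r>4$. For $\varepsilon\in[C_1\lambda_*^{-\beta},1]$, take $\lambda=(C_1/\varepsilon)^{1/\beta}$ in (15). The approximation error is at most $\varepsilon$, and

$$\|u_\lambda(U\,\cdot)\|_J\le C\lambda^{1+\beta r}\le B\varepsilon^{-r},$$

where $B=C_2J$ for a constant $C_2\ge1$. The normalizing constant of $f$ is absorbed by the constant in Definition 2.

Since $J\asymp\lambda_*$ and $\kappa_n=\lambda_*^{-(2\beta+s')}$,

$$B\sqrt\tau\asymp J\sqrt\tau\asymp\lambda_*^{(3-2\beta-s')/2}=\lambda_*^{-\beta(2+r)} .$$

Thus (3) holds when $\kappa_n$ is small enough, and Theorem 4 applies with $\varepsilon_*=C\lambda_*^{-\beta}$. It gives

$$D(f\|\hat f_n)\le C\lambda_*^{-2\beta}=C\kappa_n^{2\beta/(2\beta+s')}.\qquad∎$$
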